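# Memory-optimal Strategies in Delay Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much lookahead is needed to win a delay game with the least possible memory? For deterministic parity automata, exponential lookahead is known to suffice for winning. We show that minimizing memory takes far more, and that the answer separates the two notions of finite-state strategy due to Winter and Zimmermann.

For delay-aware strategies in block games, triply-exponential block length is sufficient for deterministic parity and Muller automata. It is necessary already for safety automata, where it can reduce the number of states from exponential to one. Deciding whether a given number of states suffices for some block length is ExpSpace-complete for safety automata.

For delay-oblivious strategies, the required lookahead has no computable bound, even for reachability automata, and it is undecidable whether two states suffice.

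## 1 Introduction

How much lookahead is needed to win a delay game with the least possible memory? In such a game, Player I produces an infinite input word and Player O an infinite output word. She may lag behind, and thereby sees part of the future input. If a deterministic parity automaton recognizes the winning condition, then exponential lookahead lets her win whenever any lookahead does [9]. Beyond that point the winner no longer changes, but the size of a smallest winning strategy still may.

Winter and Zimmermann [14] gave two ways of measuring this size. A *delay-oblivious* strategy is an ordinary transducer that reads the input letter by letter. A *delay-aware* strategy plays a block game. It sees the current and the next input block for free, and its states only record information about earlier blocks.

They exhibited a game in which longer blocks save memory, but the block lengths involved are small compared to the automaton. They left open whether a polynomial-size automaton can both require exponential block length and admit such a tradeoff. We ask where the tradeoff ends, that is, how far one has to go to meet a smallest strategy overall. Our results are as follows.

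1. For deterministic parity and Muller automata, a smallest delay-aware strategy exists at triply-exponential block length (Theorem 1). The argument covers all automata with a monitor computing a weak aggregation in the sense of [14].
2. Three exponentials are needed. There are safety automata of size polynomial in $n$ for which Player O wins with block length $n^2$, and wins with one state for some block length, but needs more than $2^n$ states for every block length up to $2^{2^{2^n}}$ (Theorem 2).
3. If a memory bound is to hold for *all* block lengths from some threshold on, then two exponentials are sufficient and necessary (Theorems 1 and 3). We also answer the question of Winter and Zimmermann positively (Corollary 2).
4. For safety automata, deciding whether $k$ delay-aware states suffice for some block length is ExpSpace-complete (Theorem 4).
5. For delay-oblivious strategies and reachability automata, the least number of states is uncomputable, and the lookahead attaining it has no computable bound (Corollary 3). Moreover, as the $\omega$-regular condition and $k$ vary, the sets of lookaheads at which $k$ states suffice are exactly the unary context-sensitive sets (Theorem 5).

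The lower bound in the second result rests on the following idea. A player with few states can be made to forget the state of the automaton, and must then play correctly from many states at once. This lets a small automaton measure exponential distances. These suffice to run counters with doubly-exponential periods, and the block length has to be a common multiple of many such periods.

Section 2 fixes the definitions. Section 3 treats delay-aware strategies and Section 4 delay-oblivious ones. We compare the two in Section 5 and list open problems in Section 6.

**Related Work.** Delay games go back to Hosch and Landweber [6]. Holtmann, Kaiser, and Thomas [5] proved a doubly-exponential bound on the lookahead needed to win, and Klein and Zimmermann [9] proved the tight exponential one. Tradeoffs between lookahead and memory appear in [14] and, for a different notion of strategy, in Salzmann's thesis [12]. Lookahead can also be traded for the quality of a strategy [15]. Ehlers [2] studies the hardness of minimizing strategies without delay. We are not aware of earlier bounds on the lookahead at which memory is minimized, beyond these examples of tradeoffs.

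Several of our tools have precedents.

- Abstracting blocks by their effect on the automaton is standard [5, 9, 14]. We use a finer abstraction, which preserves the number of states of a strategy.
- Gawrychowski et al. [3] use many cycles of coprime lengths to show that the least length at which a nondeterministic automaton accepts all words can be doubly exponential. Our third exponential arises in the same way.
- Section 3 also uses the extremal word of [9], the index problem of one-way communication [10], and nonsingular feedback shift registers [4].
- Lemma 4 is a transducer analogue of a theorem of Boyle and Krieger [1] on shift automorphisms that preserve periodic orbits. Lemma 6 is a form of the known connection between tilings and context-sensitive languages [11].

## 2 Preliminaries

Let $\mathbb N=\{0,1,\dots\}$ and $[n]=\{1,\dots,n\}$. Positions of words start at $0$, and $\alpha[x,y]=\alpha(x)\cdots\alpha(y)$. The shift $\sigma$ removes the first letter of an infinite word. We identify a pair of words of equal length with a word of pairs.

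### 2.1 Automata and Aggregations

All automata $\mathfrak A$ are deterministic and complete, with state set $Q$ and initial state $q_I$. A run of a *safety* automaton is accepting if it stays in a given set $F\subseteq Q$. A run of a *reachability* automaton is accepting if it visits $F$. Parity and Muller automata are defined as usual. We regard safety and reachability automata as parity automata by making the rejecting, respectively accepting, states absorbing.

Following [14], a *monitor* for $\mathfrak A$ is a deterministic finite-state machine that reads transitions of $\mathfrak A$. It starts in a state $\bot$ and afterwards stays in a set $M$. Thus, it assigns a value in $M$ to every non-empty finite run.

The monitor computes a *weak aggregation* if the following holds. Whenever two infinite runs are cut into non-empty pieces of bounded length, and corresponding pieces have the same value, either both runs are accepting or neither is. Examples are the maximal color of a piece for parity automata and its set of states for Muller automata.

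### 2.2 Block Games

Let $L\subseteq(\Sigma_I\times\Sigma_O)^\omega$ and $d\ge1$. In the block game $\Gamma^d(L)$, Player I picks blocks $a_0,a_1,\ldots\in\Sigma_I^d$. Player O picks $b_h\in\Sigma_O^d$ after seeing $a_0,\dots,a_{h+1}$. She wins if the outcome $(a_0a_1\cdots,b_0b_1\cdots)$ is in $L$.

A *delay-aware strategy* has a finite state set $S$, an initial state $s_0$, and functions $\delta\colon S\times\Sigma_I^d\to S$ and $\lambda\colon S\times\Sigma_I^d\times\Sigma_I^d\to\Sigma_O^d$. It plays according to
$$b_h=\lambda(s_h,a_h,a_{h+1}),\qquad s_{h+1}=\delta(s_h,a_h).$$
Let $\mathrm{aw}_L(d)$ be the least number of states of such a strategy that wins $\Gamma^d(L)$, or $\infty$ if there is none. Let $\mathrm{aw}(L)=\min_d\mathrm{aw}_L(d)$.

### 2.3 Delay Games

In the delay game $\Gamma_d(L)$ with lookahead $d\ge0$, Player I produces $\alpha\in\Sigma_I^\omega$, and Player O picks $\beta(t)$ after seeing $\alpha[0,t+d]$. She wins if $(\alpha,\beta)\in L$. In [14], this corresponds to the constant delay function with $f(0)=d+1$.

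A *delay-oblivious strategy* is a transducer $\mathfrak T=(S,s_0,\delta,\lambda)$ with $\delta\colon S\times\Sigma_I\to S$ and $\lambda\colon S\to\Sigma_O$. It maps $\alpha$ to the word $\mathfrak T(\alpha)$ whose letter at position $t$ is $\lambda(\delta^*(s_0,\alpha[0,t]))$. Its outcomes in $\Gamma_d(L)$ are the pairs
$$(\alpha,\sigma^d\mathfrak T(\alpha)).$$
Let $\mathrm{ob}_L(d)$ be the least number of states of such a strategy that wins $\Gamma_d(L)$, or $\infty$ if there is none. Let $\mathrm{ob}(L)=\min_d\mathrm{ob}_L(d)$.

## 3 How Long Do Blocks Have to Be?

Longer blocks are not always better.

**Example 1.** Let $L$ require the output $(10^{p-1})^\omega$, whatever the input. A strategy has to know the position of the current block modulo $p$. Hence, $\mathrm{aw}_L(d)=p/\gcd(p,d)$.

We first prove the upper bounds. Then we present one construction, from which both lower bounds and the hardness result follow.

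### 3.1 Upper Bounds

**Theorem 1.** *Let $\mathfrak A$ recognize $L$ and have a monitor with value set $M$ that computes a weak aggregation. Let $N=2^{(|Q|(|M|+1))^{|Q|}}$.*

1. *$\mathrm{aw}_L(N!)=\mathrm{aw}(L)$.*
2. *If $\mathrm{aw}_L(d)\le k$ for all sufficiently large $d$, then this holds for all $d\ge N$.*

The proof uses two lemmas, one for lengthening blocks and one for shortening them.

**Lemma 1.** *For every $L$ and all $d,j\ge1$, we have $\mathrm{aw}_L(jd)\le\mathrm{aw}_L(d)$.*

*Proof.* Cut each long block into $j$ short ones and simulate $j$ rounds at once, using the same states. The last of these rounds needs the first short block of the next long block, which is visible. ∎

The *profile* of a word $w\in(\Sigma_I\times\Sigma_O)^*$ maps each $q\in Q$ to the last state and the monitor value of the run on $w$ from $q$. The value is $\bot$ if $w$ is empty. The *type* of $a\in\Sigma_I^*$ is the set of profiles of the words $(a,b)$ with $b\in\Sigma_O^{|a|}$.

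There are at most $N$ types. For a letter $c$, the type of $ac$ is determined by $c$ and the type of $a$. Unlike the transition summaries of [14], a type records what *one* output block does from all states simultaneously.

**Lemma 2.** *In the setting of Theorem 1, $\mathrm{aw}_L(d)\le\mathrm{aw}_L(d+jN!)$ for all $d\ge N$ and $j\ge0$.*

*Proof.* Let $a\in\Sigma_I^d$. Two of its $N+1$ shortest prefixes have the same type, and the length of the factor between them divides $N!$. Repeating this factor yields a word $\hat a$ of length $d+jN!$ with the same type as $a$.

Given a winning strategy $(S,s_0,\delta,\lambda)$ for block length $d+jN!$, put $\delta'(s,a)=\delta(s,\hat a)$. Let $\lambda'(s,a,a')$ be a block $b$ such that $(a,b)$ has the same profile as $(\hat a,\lambda(s,\hat a,\hat{a}'))$. It exists since $a$ and $\hat a$ have the same type.

Compare the outcome of the new strategy on $a_0a_1\cdots$ with that of the old one on $\hat a_0\hat a_1\cdots$. By induction, the two runs of $\mathfrak A$ agree at corresponding block boundaries, and corresponding pieces have the same value. The second run is accepting, hence so is the first. ∎

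*Proof of Theorem 1.* For every $d\ge1$, the two lemmas give
$$\mathrm{aw}_L(N!)\le\mathrm{aw}_L(d\cdot N!)\le\mathrm{aw}_L(d).$$
This proves Item 1. Item 2 is Lemma 2 with $j$ large. ∎

**Corollary 1.** *If $L$ is recognized by a parity automaton with $n$ states, then $\mathrm{aw}(L)$ is computable and is attained at a block length of at most $2^{2^{2^{O(n\log n)}}}$. The same holds for Muller automata, with $n^2$ in place of $n\log n$.*

*Proof.* We have $|M|\le n$, respectively $|M|\le2^n$, and $N!\le2^{N^2}$. By [14, Lemma 1 and Theorem 1], $\mathrm{aw}(L)$ is finite exactly if Player O wins with some lookahead, and this is decidable. In that case, test the strategies for block length $N!$ in order of size. Each test is an inclusion between $\omega$-regular languages. ∎

### 3.2 Games with a Clock

Fix $n\ge3$, and let $m=n^2$ and $W=2^n+1$. Note that $m\le W$.

A *clock* consists of an alphabet $\Theta$, a *color* in $\{0,1\}$ for each letter, and a regular language $R\subseteq\Theta^*$. A *window* of a word is a factor of length $W+1$. A word is *legal* if all its windows are in $R$.

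The next lemma turns a clock into a game. Roughly, one state suffices if the color at block boundaries is predictable, and exponentially many are needed if it is not.

**Lemma 3.** *Given $n$ in unary and a clock whose language is recognized by a deterministic finite automaton with $r$ states, one can construct in polynomial time a safety automaton with $O(n^8r)$ states, $|\Sigma_I|=O(n^2|\Theta|)$, and $|\Sigma_O|=O(n^2)$, whose language $L$ has the following properties.*

1. *$\mathrm{aw}_L(d)\le(n+m)^m$ for all $d\ge m$.*
2. *Let $d\ge W$. If the first and the last letter of every legal word of length $d+1$ have the same color, then $\mathrm{aw}_L(d)=1$.*
3. *Let $d>m$. Suppose there are $\gamma\in\Theta^\omega$ and $h_0,h_1\ge4$ such that, for both $e\in\{0,1\}$, the word $\gamma[0,h_ed]$ is legal and its last $m+1$ letters have color $e$. Then $\mathrm{aw}_L(d)>2^n$.*

*Proof.* We begin with $n$ small tests that together measure an exponential length. For $j\in[n]$, let $K_j$ contain those $z\in[n]^*$ that turn into a word of $j(\bullet j)^*$ when letters below $j$ are deleted and letters above $j$ are replaced by $\bullet$. Each $K_j$ is recognized with three states.

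Suppose $z$ is in all $K_j$, and let $c_j$ count its letters that are at least $j$. Then $c_{n+1}=0$ and $c_j=2c_{j+1}+1$, so $|z|=2^n-1$. Such a word exists, namely $Z_n$, where $Z_1=1$ and $Z_{i+1}=Z_i\,(i+1)\,Z_i$.

**The winning condition.** The input has a clock track $\gamma\in\Theta^\omega$ and a data track $\xi$ over $[n]\cup\{?_1,\dots,?_m\}$. A position $t\ge m$ is a *query* if $\xi(t)={?_i}$ for some $i$ and $\xi[t-m,t-1]\in[n]^m$. Its *source* is $t-i$, its *value* is $\xi(t-i)$, and its *scope* is the interval $[t-m,t]$. Distinct queries have disjoint scopes.

The output has four tracks:

- a *pointer* track over $\{0,1\}$,
- an *answer* track over $[n]$,
- a *bet* track over $\{0,1\}$,
- a *claim* track over $[n]\cup\{\langle,\rangle,\Box\}$.

A *claim* is an occurrence of a word $\langle z\rangle$ with $z\in[n]^*$ on the last track. If it occupies the positions $x,\dots,y-1$, then its *subject* is $\gamma[x,y]$. Thus, the subject is a window exactly if $|z|=2^n-1$.

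Player O wins if there is no query. Otherwise, let $t_0$ be the first query. We call its value $j$ the *secret*, and we let $e$ be the bet at $t_0$. She wins if the following rules are obeyed.

- **(R1)** For every query $t$, its source is the last position before $t$ with pointer $1$.
- **(R2)** Every claim $\langle z\rangle$ starting after $t_0$ satisfies $z\in K_j$ and has a subject outside $R$.
- **(R3)** At every query $t>t_0$, the answer equals the value, unless a clock letter in its scope has color $e$ or a claim lies strictly between $t_0$ and $t$.

A safety automaton detects every violation by storing the following information, with all counters capped at $m+1$:

- the number of consecutive letters from $[n]$ just read on the data track,
- the distance to the last pointer $1$, and the data letter there if it is in $[n]$,
- the secret and the bet, once they are defined,
- the distance to the last clock letter of color $e$ after $t_0$,
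- whether a claim starting after $t_0$ has been completed,
- the states of the automata for $K_j$ and $R$ on the claim in progress.

This takes $O(m\cdot mn\cdot n\cdot m\cdot r)=O(n^8r)$ states.

**Item 1.** Player O sets the pointer at position $x$ to $1$ exactly if, for some $i\in[m]$, the first question mark after $x$ is $?_i$ and is at position $x+i$. This satisfies (R1) and needs no memory, as $d\ge m$. She makes no claims, and answers all queries correctly by storing the last $m$ data letters of the previous block.

**Item 2.** Player O sets the pointers as before. In block $h$, she does the following.

- She correctly answers every query whose scope lies within the block.
- She bets on the color of $\gamma((h+1)d)$ at every position.
- If $\gamma[hd,(h+1)d]$ is not legal, she picks one of its windows $\gamma[x,x+W]\notin R$ and writes $\langle Z_n\rangle$ at the positions $x,\dots,x+W-1$. These lie in block $h$. The rest of the claim track is filled with $\Box$.

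All of this depends only on $a_h$ and $a_{h+1}$, so one state suffices. Rule (R2) holds whatever the secret is.

To verify (R3), let $t_0$ lie in block $i-1$, so that $e$ is the color of $\gamma(id)$. Let $t>t_0$ be a query whose scope is not within one block. The scope lies after $t_0$, so it contains a position $hd$ with $h\ge i$.

If one of the blocks $i,\dots,h-1$ contains a claim, then that claim lies strictly between $t_0$ and $t$. Otherwise, $\gamma[gd,(g+1)d]$ is legal for all $i\le g<h$. By assumption, $\gamma(hd)$ then has the same color as $\gamma(id)$, which is $e$. In both cases, (R3) holds at $t$.

**Item 3.** Assume that a strategy with at most $2^n$ states wins. Player I uses $\gamma$ as the clock track. We need the following observation.

> Let $h\ge1$, and fix the input before position $hd$ except for the last $m$ data letters. Then there are $i\in[m]$ and fillings $u_1,\dots,u_n\in[n]^m$ of these positions that lead to the same state $s_h$, such that $u_j$ puts the letter $j$ at position $hd-i$.

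Otherwise, for each state, the fillings leading to it would use at most $n-1$ letters in every coordinate. This gives $n^m\le2^n(n-1)^m$, which contradicts $(1-1/n)^{n^2}<2^{-n}$.

Apply the observation with $h=1$, and put $?_i$ at position $d$. All data letters that we do not specify are $1$. We obtain $n$ versions of block $0$. In each of them $t_0=d$, and in version $j$ the secret is $j$. As they lead to the same state, *for every continuation of the input, the outputs from block $1$ on are the same in all $n$ versions*.

In particular, the bet $e$ is the same in all versions, and it is determined once blocks $1$ and $2$ are fixed. Let $h=h_{1-e}$. As $h\ge4$, we can apply the observation at $h$ without touching blocks $0$, $1$, and $2$. It yields two continuations that reach the same state $s_h$, agree from position $hd$ on, and have a query at $hd$ with different values. The answer at $hd$ is the same in both. Fix a continuation in which it is wrong.

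All clock letters in the scope of $hd$ have color $1-e$. So, by (R3), a claim $\langle z\rangle$ lies strictly between $d$ and $hd$. This claim occurs in all $n$ versions, so (R2) puts $z$ into every $K_j$. Hence $|z|=2^n-1$, and the subject of the claim is a window of the legal word $\gamma[0,hd]$. It therefore belongs to $R$, which violates (R2). ∎

### 3.3 Lower Bounds

We now show that neither bound of Theorem 1 can be lowered by an exponential.

**Theorem 2.** *For every sufficiently large $n$, there is a language $L_n$, recognized by a safety automaton with $O(n^8)$ states and input and output alphabets of size $O(n^2)$, such that*

- *Player O wins $\Gamma^d(L_n)$ for every $d\ge n^2$,*
- *$\mathrm{aw}(L_n)=1$, and*
- *$\mathrm{aw}_{L_n}(d)>2^n$ for every $d\le2^{2^{2^n}}$.*

*Proof.* We use a counter that runs up and down between $0$ and a bound. Let $\Theta$ consist of the *arrows* $\uparrow,\downarrow$ and the four *digits* in $\{0,1\}^2$. A digit consists of a *counter bit*, which is also its color, and a *bound bit*. Arrows have color $0$. *Flipping* a letter reverses an arrow or negates a counter bit.

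The language $R$ consists of the words $gug'$ with $g,g'\in\Theta$ in which $g'$ is the flipped $g$ if one of the following holds, and $g'=g$ otherwise.

- The word $u$ has no arrow, and its sequence of counter bits is all zero or equals its sequence of bound bits.
- The last arrow of $u$ is $\uparrow$, and all counter bits after it are $0$.
- The last arrow of $u$ is $\downarrow$, and all counter bits after it are $1$.

This is a regular language that does not depend on $n$. Let $L_n$ be given by Lemma 3. The first assertion follows from Item 1 of that lemma.

For fixed $u$, the map $g\mapsto g'$ is a bijection. Hence $gu\mapsto ug'$ is a permutation of $\Theta^W$. Consequently, every legal word is a prefix of an infinite word with period $D=(6^W)!$. Item 2 yields $\mathrm{aw}_{L_n}(D)=1$.

For the last assertion, let $B=2^{2^n}$. A *row* is an arrow followed by $2^n$ digits, which we number from $0$. It has length $W$ and encodes a counter value and a bound, least significant bit first.

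In a legal word, each row determines the next one as follows. The bound is copied. The arrow is reversed exactly if the counter equals $0$ or the bound. The counter is then incremented modulo $B$ if the new arrow is $\uparrow$, and decremented otherwise. Indeed, an increment changes a bit exactly if all lower bits of the *result* are $0$, and dually for a decrement.

Thus, for every bound $2\le p<B$, we obtain a legal infinite word by repeating the following $2p$ rows, given by their arrows and counter values:
$$(\downarrow,0),(\uparrow,1),\dots,(\uparrow,p),(\downarrow,p-1),\dots,(\downarrow,1).$$
Number the rows from $0$. Let $\gamma$ be this word without its first $m+2$ letters, so that $\gamma(0)$ is digit $m+1$ of row $0$.

Now let $d\ge1$, and suppose that $p$ is a prime with $2^{m+2}<p<B$ that does not divide $d$. Put $d'=2Wd$. For $h\ge1$, the word $\gamma[hd'-m,hd']$ consists of the digits $1,\dots,m+1$ of row $2dh$. Choose $h_0,h_1\ge4$ with
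$$dh_0\equiv0\quad\text{and}\quad dh_1\equiv2^{m+1}-1\pmod p.$$
The rows $2dh_0$ and $2dh_1$ have the counter values $0$ and $2^{m+2}-2$. So their digits $1,\dots,m+1$ all have color $0$, respectively $1$. Lemma 1 and Item 3 of Lemma 3 give $\mathrm{aw}_{L_n}(d)\ge\mathrm{aw}_{L_n}(d')>2^n$.

Hence, if $\mathrm{aw}_{L_n}(d)\le2^n$, then every prime between $2^{m+2}$ and $B$ divides $d$. By the prime number theorem, the product of these primes is $\exp((1+o(1))B)$. This exceeds $2^B$ for large $n$. ∎

Next, we consider clocks that may stop. A clock has *free colors* if its alphabet is $\Theta\times\{0,1\}$, the second component is the color, and membership in $R$ ignores that component.

**Remark 1.** For a clock with free colors, the language $L$ of Lemma 3 satisfies the following.

1. If $d\ge W$ and there is no legal word of length $d+1$, then $\mathrm{aw}_L(d)=1$.
2. If $d>m$ and there is a legal word of length $5d+1$, then $\mathrm{aw}_L(d)>2^n$.

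The first statement is a case of Item 2. For the second, extend the word arbitrarily, color the positions up to $4d$ by $0$ and all later ones by $1$, and apply Item 3 with $h_0=4$ and $h_1=5$.

**Theorem 3.** *For every $n\ge3$, there is a language $L'_n$, recognized by a safety automaton with $O(n^8)$ states and input and output alphabets of size $O(n^2)$, such that*

- *Player O wins $\Gamma^d(L'_n)$ for every $d\ge n^2$,*
- *$\mathrm{aw}_{L'_n}(d)>2^n$ for every $d\le2^{2^n}$, and*
- *$\mathrm{aw}_{L'_n}(d)=1$ for every $d\ge2^{n+1}\cdot2^{2^n}$.*

*Proof.* Restrict the previous clock to those words $gug'\in R$ that contain no $\downarrow$ and in which $gu$ has exactly one arrow. Give it free colors and apply Lemma 3. Item 1 yields the first assertion.

After at most $W-1$ initial letters, a legal word consists of rows whose counter is incremented modulo $B$, the last row possibly being incomplete. No letter can follow a row with value $0$, since it would be $\downarrow$. So legal words are shorter than $(B+1)W\le2^{n+1}B$. Remark 1 yields the third assertion.

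The rows $(\uparrow,1),\dots,(\uparrow,B-1)$ with bound $B-1$ form a legal word of length $(B-1)W\ge5B+1$. Every $d\le B$ has a multiple $d'$ with $m<B/2<d'\le B$. Remark 1 and Lemma 1 yield the second assertion. ∎

This settles the question in [14, Section 6.4].

**Corollary 2.** *For every sufficiently large $n$, there is a parity automaton of size polynomial in $n$ for which Player O wins the block game exactly if $d>2^{n-1}$. She needs more than $2^n$ states if $d\le2^{2^n}$, and one state if $d\ge2^{n+1}\cdot2^{2^n}$.*

*Proof.* There is a reachability automaton over $[n]\times[n]$ with $O(n)$ states for which Player O wins the block game exactly if $d>2^{n-1}$, and for which only her first letter matters [14, Section 6.1]. Whenever she wins that game, one state therefore suffices.

Let her play that game and the game for $L'_n$ on separate tracks, and require her to win both. A product parity automaton recognizes this condition. For $d>2^{n-1}$, the least number of states is $\mathrm{aw}_{L'_n}(d)$. One inequality follows by combining strategies, and the other by fixing the additional input track. ∎

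### 3.4 Computing the Optimum

**Theorem 4.** *Given a safety automaton recognizing $L$ and a number $k$ in binary, deciding whether $\mathrm{aw}(L)\le k$ is ExpSpace-complete. Hardness holds already for $k=1$.*

*Proof.* **Membership.** Recall that the states outside $F$ are absorbing. For $U,U'\subseteq F$, write $U\to_aU'$ if there is a word $b$ such that $(a,b)$ leads every state of $U$ into $U'$. This depends only on the type of $a$.

We claim that $\mathrm{aw}_L(d)\le k$ if and only if there are non-empty families $\mathcal F_1,\dots,\mathcal F_{k'}\subseteq2^F$ with $1\le k'\le k$ such that every member of $\mathcal F_1$ contains $q_I$, and every $a\in\Sigma_I^d$ satisfies
$$\forall i\ \ \exists U\in\mathcal F_i\ \ \exists i'\ \ \forall U'\in\mathcal F_{i'}\colon\quad U\to_aU'.\tag{$*$}$$

Given such families, let $U(i,a)$ and $\delta(i,a)$ be the choices of $U$ and $i'$ in $(*)$. Let $\lambda(i,a,a')$ witness $U(i,a)\to_aU(\delta(i,a),a')$, and let $s_0=1$. By induction, $\mathfrak A$ is in $U(s_h,a_h)\subseteq F$ at the start of block $h$. So the strategy wins.

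Conversely, take a winning strategy with reachable states $1,\dots,k'$ and initial state $1$. Let $U(i,a)$ contain the states in which $\mathfrak A$ can be at the start of a block $h$ with $s_h=i$ and $a_h=a$. Such a state does not depend on $a_{h+1}$. Hence $\lambda(i,a,a')$ witnesses $U(i,a)\to_aU(\delta(i,a),a')$ for every $a'$. The families $\mathcal F_i=\{U(i,a)\mid a\in\Sigma_I^d\}$ are as required, which proves the claim.

The number $N!$ is too large to be written down, so we describe the relevant types directly. Call a type *pumpable* if it is the type of a word $uw$ for which there is a word $v$ such that $1\le|v|\le N$, the words $u$ and $uv$ have the same type, and $|v|$ divides $|uw|$.

If the length of a word is a positive multiple of $N!$, then its type is pumpable: let $v$ be the factor found in the proof of Lemma 2. Conversely, each pumpable type occurs at all sufficiently large multiples of $N!$. So, for some multiple $D$ of $N!$, the types of the words of length $D$ are exactly the pumpable ones. Moreover, $\mathrm{aw}_L(D)=\mathrm{aw}(L)$ by Theorem 1 and Lemma 1.

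A type, a number up to $N$, and a tuple of families each take exponential space. Pumpability is tested by guessing $|v|$ and then $u,v,w$ letter by letter, while counting modulo $|v|$. By Savitch's theorem, this test is in ExpSpace. It remains to enumerate all tuples of families and to check $(*)$ for all pumpable types.

**Hardness.** Fix a deterministic one-tape machine for an ExpSpace-complete problem. On input $w$, it halts and uses at most $2^n-1$ cells, where $n\ge3$ is polynomial in $|w|$. Write its configurations as words of length $2^n-1$ over an alphabet $\Lambda$, with the state attached to the scanned cell. Let halting configurations be their own successors.

We define a clock with free colors. Its letters are $\#$ and *cells*. A cell consists of a symbol of $\Lambda$, a digit in base $|\Lambda|$, and a flag. A word $g_0g_1\cdots g_{\ell+1}$ is in $R$ if the following hold. For a window, we have $\ell=2^n$.

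- Exactly one of $g_0,\dots,g_{\ell-1}$ is $\#$, and the rejecting state does not occur.
- If the cells between two consecutive occurrences of $\#$ all have digit $0$, then they are all flagged and spell the initial configuration on $w$, padded with blanks. Otherwise, none of them is flagged.
- If $g_{\ell+1}$ is a cell, then so is $g_1$. The digit of $g_{\ell+1}$ is that of $g_1$, increased by one modulo $|\Lambda|$ exactly if all cells strictly between the last $\#$ and $g_{\ell+1}$ have digit $0$.
- If $g_{\ell+1}$ is an unflagged cell, then its symbol is the one that the machine derives from $g_0g_1g_2$.

A deterministic automaton of size polynomial in $|w|$ checks these conditions.

From its first $\#$ on, an infinite legal word consists of rows of length $2^n$ whose digits count cyclically. From each row with value $0$, it lists the first $|\Lambda|^{2^n-1}$ configurations on $w$, and these include the halting one. Hence, an infinite legal word exists exactly if $w$ is accepted.

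If $w$ is rejected, then legal words have bounded length by König's lemma, and Remark 1 gives $\mathrm{aw}(L)=1$. If $w$ is accepted, then Remark 1 and Lemma 1 give $\mathrm{aw}(L)>2^n$. As ExpSpace is closed under complement, hardness follows. ∎

## 4 How Much Lookahead Do Delay-oblivious Strategies Need?

Consider the transducer that repeats the letter it has just read. Its outcomes in $\Gamma_d(L)$ are the pairs $(\alpha,\sigma^d\alpha)$. The winning condition thus compares input letters at distance $d$, and can check a computation on $d$ tape cells. We show that a winning condition can force every small strategy to behave essentially like this one.

Call a set $E\subseteq\mathbb N$ *context-sensitive* if $\{1^d\mid d\in E\}$ is accepted in nondeterministic linear space. These sets are closed under complement [7, 13].

**Theorem 5.** *A set $E\subseteq\mathbb N$ is context-sensitive if and only if $E=\{d\mid\mathrm{ob}_L(d)\le k\}$ for some $\omega$-regular $L$ and some $k$. In this case, $L$ can be chosen to be recognized by a reachability automaton.*

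For instance, there are a game and a number $k$ such that $k$ states suffice exactly if the lookahead is prime.

**Theorem 6.** *Given a Turing machine $\mathcal M$ and $k\ge2$, one can compute a reachability automaton with $\Sigma_I=\{0,1\}$ whose language $L$ has the following properties, where $\mathcal M$ runs on the empty input.*

- *$\mathrm{ob}_L(d)\le k+1$ for every $d$.*
- *If $\mathcal M$ does not halt within $d$ steps, then $\mathrm{ob}_L(d)=k+1$.*
- *If $\mathcal M$ halts, then $\mathrm{ob}(L)=2$.*

We prove both theorems after three lemmas. Throughout, $\Sigma$ is an alphabet with two distinguished letters $0$ and $1$.

### 4.1 Forcing a Transducer to Copy

Two infinite words are *tail-equivalent* if they have a common infinite suffix. For $e\in\mathbb N$, a state of a transducer is *$e$-copying* if the transducer, started there, maps every $\alpha$ to $0^e\alpha$.

**Lemma 4.** *Let $\mathfrak T$ have input alphabet $\Sigma$ and an output alphabet containing $\Sigma$.*

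1. *If $\mathfrak T(\alpha)$ is tail-equivalent to $\alpha$ for every ultimately periodic $\alpha$, then $\mathfrak T$ has a reachable $e$-copying state for some $e$.*
2. *If $\mathfrak T$ has an $e$-copying state, then it has at least $|\Sigma|^{e+1}$ states.*

*Proof.* 1. In a reachable bottom strongly connected component, pick a state $s$ and $\ell\ge1$ such that $0^\ell$ leads from $s$ to $s$. A *loop* is a non-empty word $w$ leading from $s$ to $s$, and $o(w)$ denotes the output produced along it.

By assumption, $o(w)^\omega$ and $w^\omega$ are tail-equivalent, so $o(w)$ is a rotation of $w$. In particular, a loop consisting of zeros produces only zeros.

Let $w$ be a loop with a non-zero letter. Its *core* is the factor from its first to its last non-zero letter. The word $o(w)0^{\ell|w|}$ is a rotation of $w0^{\ell|w|}$. Read cyclically, each of the two has exactly one maximal run of at least $|w|$ zeros, and deleting this run leaves the core. So $o(w)$ is obtained from $w$ by moving the core $e(w)$ positions to the right, for some integer $e(w)$.

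For two such loops, we have $o(ww')=o(w)o(w')$. The first non-zero letter shows $e(ww')=e(w)$, and the last one shows $e(ww')=e(w')$. Hence $e(w)$ is a constant $e$. Thus $o(w)(t)=w(t-e)$ for every loop $w$, where positions outside $w$ are read as $0$.

Every finite word is a prefix of a loop. As an output cannot depend on later inputs, we obtain $e\ge0$, and $s$ is $e$-copying.

2. Read a word of length $e+1$ from an $e$-copying state. The output of the state reached and the next $e$ outputs spell this word. So distinct words lead to distinct states. ∎

For $C\subseteq(\Sigma\times\Sigma)^\omega$, define
$$\mathrm{Lag}(C)=\{d\in\mathbb N\mid(\alpha,\sigma^d\alpha)\in C\text{ for some }\alpha\}.$$

**Lemma 5.** *Given a safety automaton recognizing $C\subseteq(\Sigma\times\Sigma)^\omega$ and $k\ge2$, one can compute a reachability automaton with $\Sigma_I=\Sigma$ whose language $L$ satisfies, for all $d$,*
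$$\mathrm{ob}_L(d)=\min\Big(\{k+1\}\cup\big\{|\Sigma|^{e+1}\ \big|\ 0\le e\le d,\ d-e\notin\mathrm{Lag}(C)\big\}\Big).$$

*Proof.* Let $\Sigma_O$ consist of $\Sigma$ and fresh letters $c_0,\dots,c_k$. We define two sets $X$ and $Y$ of outcomes that Player O should avoid.

Up to isomorphism, there are finitely many transducers with at most $k$ states. For each of them, one can decide whether it has a reachable copying state, since only $e<k$ is possible. If $\mathfrak T$ has none, then Lemma 4 provides an ultimately periodic word $\alpha_{\mathfrak T}$ that is not tail-equivalent to $\mathfrak T(\alpha_{\mathfrak T})$. Such a word is found by exhaustive search.

Let $X$ contain the pairs $(\alpha_{\mathfrak T},\sigma^j\mathfrak T(\alpha_{\mathfrak T}))$ for all these $\mathfrak T$ and all $j\ge0$. This is a finite set of ultimately periodic words, so a safety automaton recognizes it. Further, let
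$$C'=C\cup\{(10^\omega,0^j10^\omega)\mid1\le j\le k\}\quad\text{and}\quad Y=(\Sigma_I\times\Sigma_O)^k\cdot C'.$$
A safety automaton recognizes $Y$, and $\mathrm{Lag}(C')=\mathrm{Lag}(C)$.

Let $L$ contain the pairs that lie outside $X\cup Y$ or whose output begins with $c_0\cdots c_k$. A reachability automaton recognizes $L$.

*Upper bound.* For every $d$, a cycle of $k+1$ states with a suitable initial state wins by playing $c_0\cdots c_k$. Now let $e\le d$ and $d-e\notin\mathrm{Lag}(C)$. The transducer that stores the last $e+1$ letters and outputs the oldest has $|\Sigma|^{e+1}$ states. Its outcomes are the pairs $(\alpha,\sigma^{d-e}\alpha)$. They avoid $X$ since their components are tail-equivalent, and they avoid $Y$ since $d-e\notin\mathrm{Lag}(C')$.

*Lower bound.* Let $\mathfrak T$ win $\Gamma_d(L)$ with at most $k$ states. It uses at most $k$ output letters, so its outcomes must avoid $X\cup Y$. As they avoid $X$, some word $v$ with $|v|<k$ leads to an $e$-copying state, for some $e$. By Lemma 4, $\mathfrak T$ has at least $|\Sigma|^{e+1}$ states, and in particular $e<k$.

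On the input $v0^{k-|v|}\alpha$, the outcome without its first $k$ letters is $(\alpha,\sigma^d(0^e\alpha))$. This pair must lie outside $C'$ for every $\alpha$. The choice $\alpha=10^\omega$ shows $e\le d$. The pair is then $(\alpha,\sigma^{d-e}\alpha)$, so $d-e\notin\mathrm{Lag}(C)$. ∎

### 4.2 Computing with the Lookahead

**Lemma 6.** *Given a nondeterministic linear-space machine for a set $E\subseteq\mathbb N$, one can compute an alphabet $\Sigma$ and a safety automaton recognizing a language $C\subseteq(\Sigma\times\Sigma)^\omega$ with $\mathrm{Lag}(C)=E$.*

*Proof.* We normalize the machine by adding a step counter so that all runs halt, compressing the tape, and then looping upon acceptance. On input $1^d$ with $d\ge2$, it now uses only the $d$ input cells, and it has an infinite run exactly if $d\in E$. We write configurations as words whose first and last cells are marked. Let $\Sigma$ contain a plain and a starred copy of each configuration symbol.

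Let $C_0$ consist of the pairs $(w_0w_1\cdots,w'_0w'_1\cdots)$ with the following properties.

- Ignoring stars, $w_0$ is an initial configuration, each $w_i$ is a configuration, and $w'_i$ is a successor of $w_i$. In particular, $|w'_i|=|w_i|$.
- The first letter of $w_1$ is the only starred letter of the first component, and the first letter of $w'_0$ is starred.

This language is $\omega$-regular. Let $C$ contain the infinite words all of whose prefixes extend to a word of $C_0$. A safety automaton for $C$ is computable.

If $d\in E$ and $d\ge2$, then an infinite run on $1^d$, starred at position $d$, shows $d\in\mathrm{Lag}(C)$.

Conversely, let $(\alpha,\sigma^d\alpha)\in C$. Then $\alpha(d)$ is starred, so $\alpha[0,d-1]$ is the initial configuration on $1^d$. The end marks determine the factorization into configurations. By induction, each further factor $\alpha[id,(i+1)d-1]$ is therefore a successor of the preceding one. So there is an infinite run, and $d\in E$.

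Finally, for each $d\in E\cap\{0,1\}$, add the pair $(0^d10^\omega,10^\omega)$, whose only lag is $d$. ∎

*Proof of Theorem 5.* Let $E$ be context-sensitive. Apply Lemma 6 to $\mathbb N\setminus E$, and then Lemma 5 with $k=|\Sigma|$. Only $e=0$ can contribute a value of at most $k$. So $\mathrm{ob}_L(d)\le k$ holds exactly if $d\in E$.

Conversely, fix a parity automaton for $L$ and a transducer. Its plays in $\Gamma_d(L)$ are paths in a graph whose vertices consist of a state of the transducer, a state of the automaton, and a queue of $d$ input letters. The transducer loses exactly if a rejecting cycle is reachable. This can be tested in nondeterministic space $O(d)$. Hence, by closure under complement, the lookaheads at which it wins form a context-sensitive set. Take the finite union over all transducers with at most $k$ states. ∎

*Proof of Theorem 6.* The set $E$ of all $\ell$ such that $\mathcal M$ does not halt within $\ell$ steps is context-sensitive. Let $C$ be given by Lemma 6, and encode the letters of its alphabet by distinct bit strings of a common length $c\ge2$.

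Let $C_2$ consist of the encoded pairs of $C$ and the pairs $(\pi,\sigma^j\pi)$ for $0<j<c$, where $\pi=(10^{c-1})^\omega$. A safety automaton recognizes $C_2$, and
$$\mathrm{Lag}(C_2)=\{d\mid c\text{ does not divide }d\}\cup\{c\ell\mid\ell\in E\}.$$

Apply Lemma 5 to $C_2$ with $\Sigma=\{0,1\}$. All values $\mathrm{ob}_L(d)$ then lie between $2$ and $k+1$. If $\mathcal M$ does not halt within $d$ steps, then $\mathrm{Lag}(C_2)$ contains $0,\dots,d$, so $\mathrm{ob}_L(d)=k+1$. If it halts within $\ell$ steps, then $\mathrm{ob}_L(c\ell)=2$. ∎

**Corollary 3.** *The following hold for languages $L$ given by reachability automata, even if $\Sigma_I=\{0,1\}$ and Player O wins without lookahead.*

1. *It is undecidable whether $\mathrm{ob}(L)\le2$.*
2. *No algorithm approximates $\mathrm{ob}(L)$ within a constant factor.*
3. *No computable function of the automaton bounds the least $d$ with $\mathrm{ob}_L(d)=\mathrm{ob}(L)$.*

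*Proof.* In Theorem 6, $\mathrm{ob}(L)$ is $2$ if $\mathcal M$ halts and $k+1$ otherwise, and $k$ is arbitrary. This gives the first two items. If $\mathcal M$ halts, then it does so within $d$ steps for every $d$ with $\mathrm{ob}_L(d)=\mathrm{ob}(L)$. So a computable bound would decide the halting problem. ∎

The number two in Item 1 is optimal. A transducer with one state produces a constant word, and whether that wins is decidable and does not depend on the lookahead.

## 5 Discussion

The following table compares the lookahead required for different goals. The upper bounds hold for deterministic parity automata, and the lower bounds already for safety or reachability automata. They match in the number of exponentials.

| Goal | Lookahead or block length |
|---|---|
| Winning at all [9] | exponential |
| Threshold from which an eventual bound on delay-aware states holds | doubly exponential |
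| Fewest delay-aware states | triply exponential |
| Fewest delay-oblivious states | no computable bound |

The difference between the last two lines comes from Lemma 2. A delay-aware strategy can replace a block by another one of the same type at no cost, because its transition and output functions are not charged for. A delay-oblivious strategy would have to spend states on this replacement. The translation from block games to delay games in [14, Lemma 2] does not help, as it multiplies the number of states by $|\Sigma_I|^{2d}$.

For the same reason, Section 3 measures the information carried from one block to the next. A strategy with one state may still have a large output table.

For parity automata, exponentially many delay-aware states suffice at an exponential block length whenever Player O wins at all [14]. So the drop from $2^n$ states to one in Theorems 2 and 3 is as large as possible, up to a polynomial in the exponent.

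## 6 Conclusion

Lookahead can keep saving memory long after it has stopped affecting the winner. For delay-aware strategies and parity or Muller automata, the savings end at triply-exponential block length. For delay-oblivious strategies, no computable bound says where they end.

Three questions remain open. First, for parity automata, deciding $\mathrm{aw}(L)\le k$ is ExpSpace-hard and decidable, but our ExpSpace algorithm only covers safety automata. Second, for automata with $s$ states, the innermost exponent of the required block length lies between $\Omega(s^{1/8})$ and $O(s\log s)$. Third, the succinct transducers of [14] also charge for the transition and output functions. We do not know whether their least size over all block lengths is computable.
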